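\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\hF}{\widehat{F}}

\title{Quantile Regression Is Minimax For Distributional Regression\\
Over Every Convex Set, Up To A Sharp Factor Of $\log n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work asks whether empirical risk minimization is optimal for convex-constrained distributional regression under the continuous ranked probability score (CRPS). When the constraint is placed on distribution functions, the usual threshold-wise estimator can miss the minimax risk by a factor of order $\sqrt n$. When it is placed on quantiles, we prove that ordinary quantile regression, run at all levels, is within a factor $O(\log n)$ of the minimax risk for every closed convex set containing the constant vectors. This holds at all noise levels simultaneously and requires no tuning. The responses need only a moment of order greater than one, with no density, margin or design condition. The factor $\log n$ is attained. The proof also identifies the minimax risk, up to the same factor, with a multiscale packing radius. Applications cover linear models, arbitrary partial orders, trend filtering, and smooth and convex regression.
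\end{abstract}

\section{Introduction}

Probabilistic forecasting requires the whole conditional law of a response, and there are two classical ways to regress it. Distribution regression fixes a threshold and estimates a probability. Quantile regression \cite{kb} fixes a probability and estimates a threshold. Both minimize the same proper score, since the CRPS is an integral of squared losses over thresholds and also an integral of check losses over levels \cite{gr}.

Madrid Padilla, Madrid Padilla and Chatterjee \cite{mmc} developed the first approach in the sequence model, where $y_1,\ldots,y_n$ are independent with distribution functions $F_1^*,\ldots,F_n^*$. They assume that $F^*(t)=(F_i^*(t))_{i\le n}$ lies in a convex set, and they project the vector of indicators $1_{\{y_i\le t\}}$ onto that set. Their upper bounds match the rates of mean regression in several examples. They do not say whether minimizing the empirical score is optimal for a general constraint.

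For least squares the answer is known to be negative \cite{bm,cha,kur}, and the threshold-wise estimator inherits this defect. We show that the other way of slicing the score avoids it. If the constraint describes the quantile vectors, then one convex program per level is nearly minimax, whatever the geometry of the constraint.

\subsection{Summary of Results}

\textbf{Optimality for Every Convex Set:} Over any closed convex set containing the constants, the worst-case CRPS risk of quantile regression is $O(\log n)$ times the minimax risk. Both are determined, up to this factor, by one geometric quantity (Theorems \ref{thm:upper} and \ref{thm:lower}).

\textbf{No Regularity Conditions:} The responses may be discrete, heteroscedastic and heavy tailed. The estimator is not truncated and does not use the noise level.

\textbf{Sharpness and Separation:} There are convex sets on which quantile regression loses a factor of order $\log n$. In its own model, the threshold-wise estimator can lose $\sqrt n$ (Theorem \ref{thm:sharp}).

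\textbf{Exact Rates:} For bounded responses, a local bound without logarithms (Theorem \ref{thm:local}) gives exact minimax rates for trend filtering and for H\"older and convex classes.

\subsection{Other Related Work}

The closest analysis of our estimator is that of Madrid Padilla and Chatterjee \cite{mc}. They treat a general convex set at one level, assuming that each distribution function grows linearly near the target quantile. Conditions of this kind are standard for fast quantile rates \cite{bc,cfg}. Minimax CRPS rates are known when the conditional law depends smoothly on covariates \cite{pic,sz,ktg}. Those results concern specific classes and local averaging estimators.

Local entropy determines the minimax risk in Hellinger loss \cite{bir} and in the convex Gaussian sequence model \cite{ney}, but the optimal estimators are built from packings. Han \cite{han} proved that empirical risk minimization is rate optimal for certain set-structured classes. Pathak and Zhivotovskiy \cite{pz} relate Gaussian width to least squares and minimax rates across noise levels, a theme that also drives our lower bound.

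Our proofs borrow several tools. Rearranging fitted quantiles is due to \cite{cfgal}, and offset complexities to \cite{lrs}. Chaining with truncated distances comes from the theory of Bernoulli processes \cite{tal}. The dependence of a fitted quantile on its own response underlies the degrees of freedom formula in \cite{llz}.

\section{Notation}

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $\ell_2$ and $\ell_1$ norms, $\one$ for the vector of ones, and $|E|$ for Lebesgue measure or cardinality. The letters $c,C$ denote positive universal constants. As in \cite{mmc}, $\mathrm{CRPS}(G,H)=\int(G-H)^2$. The total loss, the risk, and the minimax risk of a model $\mathcal F$ are
\[
\cL(G,F)=\sum_{i=1}^n\mathrm{CRPS}(G_i,F_i),\qquad
R(\hF,F^*)=\frac{\E\,\cL(\hF,F^*)}{n},\qquad
\cM(\mathcal F)=\inf_{\widetilde F}\sup_{F^*\in\mathcal F}R(\widetilde F,F^*).
\]
Let $Q_i^*(\tau)=\inf\{t:F_i^*(t)\ge\tau\}$ and $\mu_i=\E y_i$, with corresponding vectors $Q^*(\tau)$ and $\mu$. The check loss is $\rho_\tau(x)=\max\{\tau x,(\tau-1)x\}$, and $\tau_*=\min\{\tau,1-\tau\}$. For $s>0$, set
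\[
\varphi_s(v)=\sum_i\frac{v_i^2}{s+|v_i|}.
\]
This function is even and convex in $v$ and decreasing in $s$. For $\lambda\in[0,1]$,
\begin{equation}\label{eq:phi}
\begin{gathered}
\lambda^2\varphi_s(v)\le\varphi_s(\lambda v)\le\lambda\varphi_s(v),\qquad
\varphi_s(v+w)\le2\varphi_s(v)+2\varphi_s(w),\\
\varphi_s(v)\le2\varphi_{2s}(v),\qquad
\varphi_s(v)\le\|v\|_1\le\varphi_s(v)+ns.
\end{gathered}
\end{equation}

\subsection{Outline}

Section \ref{sec:general} defines the estimator and bounds its risk. Section \ref{sec:opt} establishes optimality and sharpness. Section \ref{sec:ex} treats examples, and Section \ref{sec:conc} lists what remains open. All proofs are in the Appendix.

\section{Theory}

\subsection{General Result for Constrained Estimators}\label{sec:general}

Let $K\subset\R^n$ be nonempty, closed and convex. For $\alpha\in[1,2]$ and $\sigma>0$, consider the models
\begin{align*}
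\cQ(K)&=\{F^*:\ Q^*(\tau)\in K\text{ for all }\tau\in(0,1)\},\\
\cQ_\alpha(K,\sigma)&=\{F^*\in\cQ(K):\ \E|y_i-\mu_i|^\alpha\le\sigma^\alpha\text{ for all }i\}.
\end{align*}
The estimator is quantile regression followed by rearrangement:
\begin{equation}\label{eq:est}
\hq(\tau)\in\underset{\theta\in K}{\arg\min}\sum_{i=1}^n\rho_\tau(y_i-\theta_i),
\qquad
\hF_i(t)=\big|\{\tau\in(0,1):\hq_i(\tau)\le t\}\big|.
\end{equation}
Ties are resolved by taking the minimizer of smallest Euclidean norm. Each $\hF_i$ is a distribution function.

\begin{definition}\label{def:r}
Call $r\ge\sigma$ \emph{feasible} if the following holds for every $s\in(0,\sigma]$. Whenever $\theta^0,\theta^1,\ldots,\theta^M\in K$ satisfy
\[
\varphi_s(\theta^j-\theta^0)\le4r\quad(1\le j\le M),\qquad
\varphi_s(\theta^j-\theta^l)>r\quad(1\le j<l\le M),
\]
we have $M\le e^{r/s}$. The packing radius $r^*(K,\sigma)$ is the infimum of the feasible $r$.
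\end{definition}

A volume comparison, given in the proof of Corollary \ref{cor:lin}, shows that $\sigma\le r^*(K,\sigma)\le n\sigma\log9$.

\begin{theorem}\label{thm:upper}
Let $r^*=r^*(K,\sigma)$ and $\Lambda=\log(e+n\sigma/r^*)$. For every $F^*\in\cQ_\alpha(K,\sigma)$, the estimator \eqref{eq:est} satisfies
\[
R(\hF,F^*)\le C\,\frac{r^*}{n}\,\Lambda\,\min\Big\{\frac1{\alpha-1},\,\Lambda\Big\}.
\]
\end{theorem}

No such bound holds at a single level. If $K$ consists of the constants and the responses are Bernoulli with mean $1/2\pm n^{-1/2}$, the average excess check loss at $\tau=1/2$ has order $n^{-1/2}$. Averaging the fit over a block of levels restores the missing curvature, and convexity keeps this average in $K$.

\subsection{Minimax Optimality}\label{sec:opt}

For the lower bound, the set must contain constant vectors.

\begin{assumption}\label{as}
Either \textup{(a)} $K$ contains $\R\one$ and $\sigma>0$ is arbitrary, or \textup{(b)} $K\subset[0,1]^n$ contains $0$ and $\one$, and $\sigma=1$.
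\end{assumption}

Case (a) says that the model has an intercept. Case (b) is the counterpart of the setting of Theorem 1 in \cite{mmc}. In that case $\cQ_\alpha(K,1)=\cQ(K)$.

\begin{theorem}\label{thm:lower}
Under Assumption \ref{as}, $\cM(\cQ_\alpha(K,\sigma))\ge c\,r^*(K,\sigma)/n$. Consequently, for $\alpha\in(1,2]$,
\begin{equation}\label{eq:main}
\sup_{F^*\in\cQ_\alpha(K,\sigma)}R(\hF,F^*)\ \le\ \frac{C\log(en)}{\alpha-1}\;\cM(\cQ_\alpha(K,\sigma)).
\end{equation}
For $\alpha=1$, the same holds with the factor $C\log^2(en)$.
\end{theorem}

Inequality \eqref{eq:main} is the main result. Since \eqref{eq:est} uses neither $\sigma$ nor $\alpha$, it adapts to both.

The reason is as follows. An empirical risk minimizer pays for the complexity of $K$ at all scales. At a fixed noise level, a minimax estimator can ignore the fine scales, and this is why least squares can fail. The quantile model, however, contains location families at every noise scale $s\le\sigma$, and in them a small error $\delta$ costs about $\delta^2/s$ in CRPS. Each scale of the chaining bound is therefore the difficulty of an actual subproblem. Only $O(\log n)$ scales matter.

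The next result shows that these scales can add up, and compares the two ways of slicing the score. Let $\mathcal D(K)$ be the model of \cite{mmc}, in which the responses lie in $[0,1]$ and $F^*(t)\in K$ for all $t$. Let $\check F(t)$ be their estimator, the Euclidean projection of $(1_{\{y_i\le t\}})_{i\le n}$ onto $K$.

\begin{theorem}\label{thm:sharp}
The following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(i)] In each case of Assumption \ref{as} there is a set $K$ with $\cM(\cQ_\alpha(K,1))\le C/n$ for all $\alpha\in[1,2]$, while $R(\hF,F^*)\ge c\log(n)/n$ when the $y_i$ are uniform on $[0,1]$.
\item[(ii)] There is a set $K$ as in Assumption \ref{as}(b) with $\cM(\mathcal D(K))\le C/n$, while $R(\check F,F^*)\ge c/\sqrt n$ for some $F^*\in\mathcal D(K)$.
\end{enumerate}
\end{theorem}

\subsection{Local Risk Bounds and Examples}\label{sec:ex}

For bounded responses, the logarithm can often be removed. The next theorem asks for the local Gaussian width at a single point, the mean vector. That vector lies in $K$ because $\mu=\int_0^1Q^*(\tau)\,d\tau$.

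\begin{theorem}\label{thm:local}
Let $K\subset[0,1]^n$, $F^*\in\cQ(K)$ and $g\sim N(0,I_n)$. Then $R(\hF,F^*)\le56\eta^2/n$ for every $\eta\ge1$ such that
\[
\E\sup_{\theta\in K:\,\|\theta-\mu\|\le\eta}g^\top(\theta-\mu)\le\frac{\eta^2}2.
\]
\end{theorem}

\subsubsection{Linear Regression}

\begin{corollary}\label{cor:lin}
Let $K$ be the column space of any design matrix of rank $d$ with an intercept. For $\alpha\in(1,2]$,
\[
\frac{c\,\sigma d}{n}\le\cM(\cQ_\alpha(K,\sigma))\le\sup_{F^*\in\cQ_\alpha(K,\sigma)}R(\hF,F^*)\le\frac{C}{\alpha-1}\,\frac{\sigma d}{n}\log\frac{en}{d}.
\]
\end{corollary}

Here \eqref{eq:est} is the original procedure of Koenker and Bassett. Nothing is assumed about leverage or eigenvalues.

\subsubsection{Isotonic Regression}

\begin{corollary}\label{cor:iso}
Fix any partial order on $\{1,\ldots,n\}$, and let $K$ be the set of order-preserving vectors in $[0,1]^n$. Then \eqref{eq:est} equals isotonic distributional regression \cite{hzg}, and its worst-case risk over $\cQ(K)$ is at most $C\log(en)\,\cM(\cQ(K))$.
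\end{corollary}

Stochastic order can be expressed through either thresholds or quantiles, so here our theory also applies to the estimator of \cite{mmc}. The analysis there covers total orders.

\subsubsection{Trend Filtering}

\begin{corollary}\label{cor:tf}
Fix an integer $k\ge1$ and $V>0$. Let $K=\{\theta\in[0,1]^n:n^{k-1}\|D^{(k)}\theta\|_1\le V\}$, where $D^{(k)}$ takes differences of order $k$. Then $\cM(\cQ(K))$ and the worst-case risk of \eqref{eq:est} both have order $n^{-2k/(2k+1)}$.
\end{corollary}

Thus the rate of \cite{mc} survives without a growth condition once the levels are integrated out.

\subsubsection{Smooth and Convex Regression}

Let $n=\ell^d$, and let $K$ consist of the restrictions of a class of functions $[0,1]^d\to[0,1]$ to the grid $\{1/\ell,\ldots,1\}^d$.

\begin{corollary}\label{cor:smooth}
Suppose that the class is either the H\"older ball of order $\beta$ and radius $2$, or the class of convex $1$-Lipschitz functions, in which case set $\beta=2$. If $\beta\ne d/2$, then $\cM(\cQ(K))$ and the worst-case risk of \eqref{eq:est} both have order
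\[
\max\big\{n^{-2\beta/(2\beta+d)},\ n^{-\beta/d}\big\}.
\]
\end{corollary}

When $\beta<d/2$, the quantile model is strictly harder than mean regression. For convex functions with $d\ge5$, the rate $n^{-2/d}$ is the one that makes least squares suboptimal \cite{kur}. In the present problem it is the minimax rate.

\section{Conclusion}\label{sec:conc}

Under convex quantile constraints containing the constants, and with more than one moment, the largest possible ratio between the worst-case risk of quantile regression and the minimax risk has order exactly $\log n$. Three questions remain. We have not determined the minimax risk up to constants for every set. We do not know whether the second logarithm is needed when $\alpha=1$. Finally, the risk is measured at the design points, as in \cite{mmc}, and prediction at new covariates is not treated.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:upper}}

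Multiplying $y$, $K$ and $\sigma$ by a positive constant multiplies the risk and $r^*$ by that constant. Hence we take $\sigma=1$. It suffices to prove the bound with $r^*$ replaced by an arbitrary feasible $r$.

Write $y_i=Q_i^*(U_i)$ with $U_i$ independent and uniform on $(0,1)$. Define
\[
\zeta_i^p=p-1_{\{U_i\le p\}},\qquad \kappa(u,v)=\min\{u(1-v),\,v(1-u)\}.
\]
Let $E_{i,t}$ be the set of levels $\tau$ for which exactly one of $\hq_i(\tau)\le t$ and $Q_i^*(\tau)\le t$ holds, and put
\[
A_\tau=\sum_i\int_\R1_{E_{i,t}}(\tau)\,\min\{|F_i^*(t)-\tau|,\tau_*\}\,dt.
\]
For $F\in[0,1]$, the set of $\tau$ with $\min\{|F-\tau|,\tau_*\}\le u$ has measure at most $4u$. So every measurable $E\subset(0,1)$ satisfies
\begin{equation}\label{eq:tub}
\int_E\min\{|F-\tau|,\tau_*\}\,d\tau\ge\int_0^{|E|/4}(|E|-4u)\,du=\frac{|E|^2}8.
\end{equation}
Since $|\hF_i(t)-F_i^*(t)|\le|E_{i,t}|$, it follows that
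\begin{equation}\label{eq:LA}
\cL(\hF,F^*)\le8\int_0^1A_\tau\,d\tau.
\end{equation}
We need three lemmas.

\begin{lemma}\label{lem:med}
Fix $\tau$ and $i$. There are $L\le H$ in $[-\infty,\infty]$, measurable functions of $(y_j)_{j\ne i}$, such that $\hq_i(\tau)=\mathrm{median}(L,y_i,H)$.
\end{lemma}

\begin{proof}
Add $\epsilon\|\theta\|^2$ to the objective and minimize over all coordinates but the $i$th. What remains is $h(u)+\rho_\tau(y_i-u)$, where $h$ is closed, strongly convex and does not involve $y_i$. Let $L_\epsilon$ minimize $h(u)+(1-\tau)u$ and let $H_\epsilon$ minimize $h(u)-\tau u$, so that $L_\epsilon\le H_\epsilon$. Up to constants, the objective equals the second function for $u\le y_i$ and the first for $u\ge y_i$. Its minimizer is therefore $\mathrm{median}(L_\epsilon,y_i,H_\epsilon)$.

As $\epsilon\to0$, the penalized solution converges to the minimizer of smallest norm. In particular, $\hq$ is jointly measurable in $(y,\tau)$. Pass to a subsequence along which $(L_\epsilon,H_\epsilon)$ converges. The limits $L,H$ are the limits of $\hq_i(\tau)$ as $y_i\to\mp\infty$, so they are measurable.
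\end{proof}

\begin{lemma}\label{lem:lin}
For every $\tau$ we have $\E A_\tau\le2n$. If $\tau\le p\le1/2$, or if $1/2\le p\le\tau$, then
\[
\E A_\tau\le4\,\E\langle\zeta^p,\hq(\tau)-Q^*(\tau)\rangle.
\]
\end{lemma}

\begin{proof}
Comparing the objective at $\hq(\tau)$ and at $Q^*(\tau)$ gives $\tau_*\|y-\hq(\tau)\|_1\le\|y-Q^*(\tau)\|_1$, so $\hq(\tau)$ is integrable. It also gives
\begin{equation}\label{eq:basic}
\sum_i\int_\R X_{i,t}\,dt\le0,\qquad
X_{i,t}=\big(1_{\{\hq_i(\tau)>t\}}-1_{\{Q_i^*(\tau)>t\}}\big)\big(1_{\{y_i\le t\}}-\tau\big).
\end{equation}
Fix $i,t$. Write $F=F_i^*(t)$ and $\Delta_i(t)=\PP(L\le t<H)$, with $L,H$ from Lemma \ref{lem:med}. These two variables are independent of $y_i$. If $F\ge\tau$, then
\[
\E X_{i,t}=\PP(L>t)(F-\tau)-\Delta_i(t)\tau(1-F),\qquad
\PP(\tau\in E_{i,t})=\PP(L>t)+\Delta_i(t)(1-F).
\]
If $F<\tau$, then
\[
\E X_{i,t}=\PP(H\le t)(\tau-F)-\Delta_i(t)F(1-\tau),\qquad
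\PP(\tau\in E_{i,t})=\PP(H\le t)+\Delta_i(t)F.
\]
In both cases $\PP(\tau\in E_{i,t})\min\{|F-\tau|,\tau_*\}\le\E X_{i,t}+2\Delta_i(t)\kappa(\tau,F)$. By \eqref{eq:basic},
\begin{equation}\label{eq:Ak}
\E A_\tau\le2\sum_i\int\Delta_i(t)\,\kappa(\tau,F_i^*(t))\,dt.
\end{equation}
For every $p$, the covariance of $\zeta_i^p$ and $1_{\{y_i>t\}}$ is $\kappa(p,F_i^*(t))$. Integrating over $\R$, and then over $[L,H)$, gives
\[
\int\kappa(p,F_i^*(t))\,dt=\E\zeta_i^p(y_i-\mu_i)\le1,\qquad
\int\Delta_i(t)\kappa(p,F_i^*(t))\,dt=\E\zeta_i^p\hq_i(\tau).
\]
The first relation, with $p=\tau$, and \eqref{eq:Ak} show that $\E A_\tau\le2n$. The second proves the other claim, because $\kappa(\tau,\cdot)\le2\kappa(p,\cdot)$ for the stated $\tau$ and $p$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $r$ be feasible for $(K,1)$, and let $\theta^\circ\in K$, $b\ge1$ and $p\in(0,1]$. Let $\chi$ clip each coordinate to $[-1025b,1025b]$. If $\zeta_1,\ldots,\zeta_n$ are independent and centered, with $|\zeta_i|\le1$ and $\E\zeta_i^2\le p$, then
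\[
\E\sup_{v\in K-\theta^\circ}\Big\{\langle\zeta,\chi(v)\rangle-\frac{p}{1024}\varphi_b(v)\Big\}\le C\,b\,r\log\Big(e+\frac{nb}{pr}\Big).
\]
\end{lemma}

\begin{proof}
The expression vanishes at $v=0$, and $\langle\zeta,\chi(v)\rangle\le1025nb$. By \eqref{eq:phi}, we may restrict the supremum to
\[
\mathcal V=\{v\in K-\theta^\circ:\varphi_1(v)\le R_0\},\qquad R_0=Cnb/p\ge n.
\]
Let $J$ be the least positive integer with $2^Jr\ge R_0$. Put $d_j(v)=\varphi_1(2^jv)$ for $j\le0$ and $d_j(v)=\varphi_{2^{-j}}(v)$ for $j\ge0$. Then $d_j\le4d_{j-1}$.

We construct maps $\pi_j:\mathcal V\to\mathcal V$, for $-J\le j\le J$, with $d_j(v-\pi_jv)\le r$. Take $\pi_{-J}=0$. Given $\pi_{j-1}$, choose in each of its fibers a maximal subset whose pairwise differences have $d_j>r$. Let $\pi_j$ send each point of the fiber to a chosen point of that fiber with difference satisfying $d_j\le r$.

The fiber over $u$ lies in $\{v:d_j(v-u)\le4r\}$. For $j\ge0$, feasibility bounds the number of chosen points in it by $\exp(2^jr)$. For $j<0$, shrink the chosen points toward $u$ by the factor $2^j$. They remain in the convex set $K-\theta^\circ$, so feasibility with $s=1$ bounds their number by $e^r$. Thus the range $N_j$ of $\pi_j$ satisfies
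\[
\log|N_j|\le r(J+2^{j+1}),\qquad 0\le j\le J.
\]
Also, $\pi_jv$ determines $\pi_{j-1}v$. We now split $\chi(v)$ into a first term, $J$ links and a remainder.

\emph{First term.} Let $\lambda=(2048\cdot1026\,b)^{-1}$. We have $\|\chi(u)\|^2\le1026\,b\,\varphi_b(u)$, and $e^x\le1+x+x^2$ for $|x|\le1$. Hence
\[
\log\E e^{\lambda\langle\zeta,\chi(u)\rangle}\le\lambda^2p\|\chi(u)\|^2\le\frac{\lambda p}{2048}\varphi_b(u).
\]
By Jensen's inequality,
\[
\E\max_{u\in N_0}\Big\{\langle\zeta,\chi(u)\rangle-\frac p{2048}\varphi_b(u)\Big\}\le\frac{\log|N_0|}\lambda\le CbrJ.
\]
This handles $\chi(\pi_0v)$ together with the penalty, since $\varphi_b(v)\ge\varphi_b(\pi_0v)/2-r$ by \eqref{eq:phi}.

\emph{Links.} Let $1\le j\le J$ and $s=2^{1-j}$. The vector $w=\chi(\pi_jv)-\chi(\pi_{j-1}v)$ takes at most $|N_j|$ values, and $\varphi_s(w)\le r$. Its coordinates of size above $s$ have $\ell_1$ norm at most $2r$. The others have squared $\ell_2$ norm at most $2sr$. The sub-Gaussian maximal inequality gives
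\[
\E\sup_v\langle\zeta,w\rangle\le2r+\sqrt{4sr\log|N_j|}\le6r+r\sqrt{8J2^{-j}}.
\]
These bounds sum to at most $CrJ$.

\emph{Remainder.} By \eqref{eq:phi}, $\|\chi(v)-\chi(\pi_Jv)\|_1\le r+n2^{-J}\le2r$. Adding the three parts proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $p\in\{1/2,1/4,\ldots\}$ and set
\[
I=(p/2,p],\qquad b=2(4/p)^{1/\alpha},\qquad\zeta=\zeta^p,\qquad A=\int_IA_\tau\,d\tau,
\]
\[
\theta^\circ=\frac2p\int_IQ^*(\tau)\,d\tau,\qquad f=\frac2p\int_I\hq(\tau)\,d\tau-\theta^\circ,\qquad\tilde f=\E[f\mid\zeta].
\]
By convexity, $\theta^\circ\in K$ and $f,\tilde f\in K-\theta^\circ$. Lemma \ref{lem:lin} shows that $\E A$ is finite and that
\begin{equation}\label{eq:up}
\E A\le2p\,\E\langle\zeta,f\rangle=2p\,\E\langle\zeta,\tilde f\rangle.
\end{equation}

\emph{Step 1: curvature.} Markov's inequality gives $|Q_i^*(\tau)-\mu_i|\le\tau_*^{-1/\alpha}$. So the interval $T_i=[Q_i^*(p/4),Q_i^*(3p/2))$ has length at most $b$. For $t\notin T_i$ and $\tau\in I$, we have $\min\{|F_i^*(t)-\tau|,\tau_*\}\ge p/4$. Let $A^{(i)}$ be the contribution of coordinate $i$ to $A$. Using \eqref{eq:tub} and Cauchy--Schwarz on $T_i$, and the last inequality off $T_i$, we get
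\[
\frac p2|f_i|\le\int|E_{i,t}\cap I|\,dt\le\sqrt{8bA^{(i)}}+\frac{4A^{(i)}}p.
\]
Therefore $A^{(i)}\ge p^2\min\{f_i^2/(128b),|f_i|/16\}$. Summing over $i$ and applying Jensen's inequality,
\begin{equation}\label{eq:curv}
\E A\ge\frac{p^2}{128}\E\varphi_b(f)\ge\frac{p^2}{128}\E\varphi_b(\tilde f).
\end{equation}

\emph{Step 2: clipping.} Condition on $\zeta_{-i}=(\zeta_j)_{j\ne i}$. Then $\tilde f_i$ takes one value $f^+$ on $\{U_i>p\}$ and one value $f^-$ on $\{U_i\le p\}$. By Lemma \ref{lem:med}, $f_i$ is nondecreasing and $1$-Lipschitz in $y_i$. With H\"older's inequality, this gives
\[
0\le f^+-f^-\le\E[y_i\mid U_i>p]-\E[y_i\mid U_i\le p]\le2p^{-1/\alpha}\le b.
\]
Let $h(x)=x-\chi(x)$, which is $1$-Lipschitz. Then
\[
\E[\zeta_ih(\tilde f_i)\mid\zeta_{-i}]=p(1-p)\{h(f^+)-h(f^-)\}\le pb.
\]
The left side is zero unless one of $|f^\pm|$ exceeds $1025b$. In that event both exceed $1024b$, so $\varphi_b(f^\pm)\ge512b$. It follows that
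\[
\E\langle\zeta,\tilde f\rangle\le\E\langle\zeta,\chi(\tilde f)\rangle+\frac p{512}\E\varphi_b(\tilde f).
\]
Together with \eqref{eq:up} and \eqref{eq:curv}, this yields $\E A\le4p\,\E\langle\zeta,\chi(\tilde f)\rangle$. Double this inequality, subtract \eqref{eq:curv}, and apply Lemma \ref{lem:chain}:
\begin{equation}\label{eq:block}
\E A\le8p\,\E\Big\{\langle\zeta,\chi(\tilde f)\rangle-\frac p{1024}\varphi_b(\tilde f)\Big\}\le C\,p^{1-1/\alpha}\,r\log\Big(e+\frac n{p^2r}\Big).
\end{equation}
The same proof applies to $I=[1-p,1-p/2)$, with $\zeta=\zeta^{1-p}$ and $T_i=[Q_i^*(1-3p/2),Q_i^*(1-p/4))$.

\emph{Step 3: summation.} The blocks with $p\le r/n$ have total length at most $2r/n$. By Lemma \ref{lem:lin}, they contribute at most $4r$ to $\int_0^1\E A_\tau\,d\tau$. For the other blocks, the logarithm in \eqref{eq:block} is at most $C\log(e+n/r)$, and
\[
\sum_{p>r/n}p^{1-1/\alpha}\le C\min\Big\{\frac1{\alpha-1},\ \log\Big(e+\frac nr\Big)\Big\}.
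\]
Now \eqref{eq:LA} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{lemma}\label{lem:fam}
Under Assumption \ref{as}, for each $s\in(0,\sigma]$ there is a map $\theta\mapsto F^\theta$ from $K$ into $\cQ_\alpha(K,\sigma)$ whose joint laws $P_\theta$ satisfy
\[
\mathrm{KL}(P_\theta\|P_{\theta'})\le\frac{16}s\varphi_s(\theta-\theta'),\qquad
\cL(F^\theta,F^{\theta'})\ge\frac1{400}\varphi_s(\theta-\theta').
\]
\end{lemma}

\begin{proof}
We take $y_i=T_{\theta_i}(Z_i)$, where the $Z_i$ are independent copies of a variable $Z$ with quantiles $z_\tau$.

In case (a), let $Z$ have density $s^{-1}e^{-2|z|/s}$, which has variance $s^2/2$, and let $T_u(z)=z+u$. A closed convex set containing $\R\one$ is invariant under shifts along $\one$. So $F^\theta$ belongs to the model.

In case (b), let $Z$ have density $\nu(z)\propto e^{-|z-1/2|/s}$ on $[0,1]$. Put $w=z(1-z)$ and $T_u(z)=z+w(u-1/2)$. For $u\in[0,1]$, this is a bijection of $[0,1]$ with $1/2\le T_u'\le3/2$. The vector $(T_{\theta_i}(z))_i=w\theta+(z-w/2)\one$ is a convex combination of $\theta$, $\one$ and $0$. So again $F^\theta$ belongs to the model.

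In both cases, the log density of $T_u(Z)$ at a fixed point $y$ is $(4/s)$-Lipschitz in $u$. This is immediate in case (a). In case (b) it equals $\log\nu(z)-\log T_u'(z)$ at $z=T_u^{-1}(y)$. Since $|\partial z/\partial u|\le1/2$, the two terms have Lipschitz constants at most $1/(2s)$ and $3$.

Let $\delta=u-u'>0$. The log likelihood ratio is bounded in absolute value by $a=4\delta/s$. By Hoeffding's lemma, the divergence in either direction is at most
\[
\min\{a,a^2/2\}\le\frac{16\,\delta^2}{s(s+\delta)}.
\]

For $\tau\in[1/4,3/4]$ we have $|z_\tau-z_{1/2}|\le s$. In case (b) we also have $|z_\tau-1/2|\le1/4$, so $w\ge3/16$ there. Consider the region
\[
\{(t,\tau):\ 1/4\le\tau\le3/4,\ \ T_{u'}(z_\tau)\le t<T_u(z_\tau)\}.
\]
It lies between the graphs of the two distribution functions and has area at least $3\delta/32$. Its $t$-range has length at most $3(s+\delta)$. By Cauchy--Schwarz, the CRPS is at least $\delta^2/(400(s+\delta))$. Summing over coordinates proves both claims.
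\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $\cM$ for the minimax risk. Since $\cL^{1/2}$ is a metric, the usual reductions to testing apply \cite[Chapter 2]{tsy}. Use Lemma \ref{lem:fam} with $s=\sigma$ at the points $0$ and $\sigma\one/(8\sqrt n)$. The divergence is at most $1/4$ and the separation in $\cL$ is at least $c\sigma$. Hence $n\cM\ge c\sigma$, which settles the case $r^*\le2\sigma$.

Otherwise $r=r^*/2>\sigma$ is not feasible. Take $s$ and $\theta^0,\ldots,\theta^M$ that violate Definition \ref{def:r}. Then $\log M>r/s>1$, so $M\ge3$. The points $\theta^j/640$ lie in $K$. By \eqref{eq:phi} and Lemma \ref{lem:fam}, their laws have divergence at most $r/(10s)\le(\log M)/10$ from the law at $\theta^0/640$. They are also pairwise separated by $cr$ in $\cL$. By Fano's inequality, every test among them has average error probability at least $9/10-\log2/\log3>1/4$. Thus $n\cM\ge cr$.

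Finally, \eqref{eq:main} and the claim for $\alpha=1$ follow from Theorem \ref{thm:upper}, because $r^*\ge\sigma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}

We first prove a lemma that is also needed for Theorem \ref{thm:sharp}. Suppose that $F^*\in\cQ(K)$ and that $K\subset\Omega^n$, where $\Omega$ is an interval of length $b$. A \emph{path} is a measurable map $q:(0,1)\to K$. Let $F^q$ be its rearrangement as in \eqref{eq:est}, and let $m(q)=\int_0^1q(\tau)\,d\tau\in K$. Define the empirical gain and the excess loss by
\[
G_\tau(\theta)=\sum_i\{\rho_\tau(y_i-Q_i^*(\tau))-\rho_\tau(y_i-\theta_i)\},\qquad\cE_\tau(\theta)=-\E G_\tau(\theta).
\]
Put $G(q)=\int_0^1G_\tau(q(\tau))\,d\tau$ and $\cE(q)=\int_0^1\cE_\tau(q(\tau))\,d\tau$. Let $\xi$ be a vector of independent uniform signs.

\begin{lemma}\label{lem:offset}
Every path satisfies
\begin{equation}\label{eq:sandwich}
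2\cE(q)\ge\cL(F^q,F^*)\ge\|m(q)-\mu\|^2/b.
\end{equation}
For every $\gamma>0$ and every linear function $l$ on $\R^n$,
\begin{equation}\label{eq:offset}
\E\big[G(\hq)+(1-\gamma)\cE(\hq)-l(m(\hq))\big]\le\E\sup_{\theta\in K}\Big\{2\langle\xi,\theta-\mu\rangle-\frac\gamma{2b}\|\theta-\mu\|^2-l(\theta)\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
We have
\[
\cE_\tau(\theta)=\sum_i\int\big(1_{\{\theta_i\le t\}}-1_{\{\tau\le F_i^*(t)\}}\big)\big(\tau-F_i^*(t)\big)\,dt.
\]
Fix $i,t$ and write $F=F_i^*(t)$. The set $S=\{\tau:q_i(\tau)\le t\}$ has measure $F_i^q(t)$. The integral over $\tau$ is $\int_S(\tau-F)\,d\tau+F^2/2$, which is at least $(|S|-F)^2/2$. This is the first inequality in \eqref{eq:sandwich}. The second follows from $m(q)_i-\mu_i=\int_\Omega(F_i^*-F_i^q)$ and Cauchy--Schwarz.

For \eqref{eq:offset}, we use the contraction inequality in the form of \cite{mz}. For $1$-Lipschitz functions $\phi_i$ and any bounded function $h$, it states that
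\[
\E\sup_\theta\Big\{\sum_i\xi_i\phi_i(\theta_i)-h(\theta)\Big\}\le\E\sup_\theta\{\langle\xi,\theta\rangle-h(\theta)\}.
\]
The process $G_\tau+\cE_\tau$ is a centered sum of independent terms, and the check loss is $1$-Lipschitz. With $h_\tau=\gamma\cE_\tau+l$, symmetrization and contraction give
\[
\E\sup_{\theta\in K}\{G_\tau(\theta)+\cE_\tau(\theta)-h_\tau(\theta)\}\le\E\sup_{\theta\in K}\{2\langle\xi,\theta-\mu\rangle-h_\tau(\theta)\}.
\]
The integral of the left side over $\tau$ dominates the left side of \eqref{eq:offset}. On the right, use the same $\xi$ at all levels and choose a measurable path $q$ of maximizers. The integral of the supremum is $2\langle\xi,m(q)-\mu\rangle-\gamma\cE(q)-l(m(q))$. Now apply \eqref{eq:sandwich} and $m(q)\in K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Since $G(\hq)\ge0$, Lemma \ref{lem:offset} with $b=1$, $\gamma=1/2$ and $l=0$ gives
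\[
\E\cL(\hF,F^*)\le\E\sup_{v\in K-\mu}\{8\langle\xi,v\rangle-\|v\|^2\}.
\]
Let $W\ge0$ be the supremum of $\langle\xi,v\rangle$ over $v\in K-\mu$ with $\|v\|\le\eta$. By convexity, $\langle\xi,v\rangle\le W\max\{1,\|v\|/\eta\}$ on $K-\mu$. So the display is at most $8\E W+16\E W^2/\eta^2$. Rademacher width is at most $\sqrt{\pi/2}$ times Gaussian width, so $\E W\le\eta^2$. The Efron--Stein inequality gives $\mathrm{Var}\,W\le2\eta^2$, so $\E W^2\le3\eta^4$. The total is at most $56\eta^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}[Proof of (i)]
Let $k$ be the largest integer with $4^{k+1}\le n$. Put $a=2^{-k}$ and $c_1=(222\cdot444)^{-1}$. Partition the indices as follows. For each $j=1,\ldots,k$, form $2^{k-j}$ \emph{groups} of size $4^j$, using at most $2\cdot4^k$ indices in all. Form a block $S_1$ of size $\lfloor c_1k\rfloor$. The remaining indices form a block $S_0$, of size at least $n/4$.

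For $\theta$ constant on each group and each block, let $\lambda(\theta)=\theta_{S_1}-\theta_{S_0}$. In case (a), let $K$ consist of all such $\theta$ with
\[
0\le\lambda(\theta)\le1/4,\qquad|\theta_g-\theta_{S_0}|\le a\lambda(\theta)\quad\text{for every group }g.
\]
In case (b), intersect this set with $[0,1]^n$.

\emph{The minimax risk.} Under the model, responses in the same group or block have the same law. The moment condition gives $\int F_i^*(1-F_i^*)\le1$. On each block use the empirical distribution function, at expected total loss at most $1$ per block.

Let $H$ and $\widehat H$ be the true and empirical distribution functions on $S_0$. The constraint gives $H(t-a)\le F_g^*(t)\le H(t+a)$. Estimate $F_g^*(t)$ by clipping the empirical distribution function of group $g$ to $[\widehat H(t-a),\widehat H(t+a)]$.

Suppose first that we clip with $H$ instead, and let $\omega(t)=H(t+a)-H(t-a)$. The expected total loss on the groups is then at most
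\[
\int\sum_{j=1}^k2^{k+j}\min\{\omega(t)^2,4^{-j}\}\,dt\le4\cdot2^k\int\omega(t)\,dt=8.
\]
The expected value of $\cL$ between the two clipped estimators is at most $2n/|S_0|\le8$. Hence $n\cM(\cQ_\alpha(K,1))\le2+2(8+8)$.

\emph{The gain of quantile regression is large.} Let all $y_i$ be uniform on $[0,1]$, so that $Q^*(\tau)=\tau\one$. Put $x=a/222$. For $\tau\in[1/4,1/2]$ and a group $g$ of size $4^j$, raising the fit on $g$ from $\tau$ to $\tau+x$ gains
\[
D_g=\sum_{i\in g}\int_\tau^{\tau+x}\big(\tau-1_{\{y_i\le t\}}\big)\,dt.
\]
Each summand has mean $-x^2/2$ and lies in an interval of length $x$. It equals each endpoint with probability at least $1/4$, so its variance is at least $x^2/16$. Thus $X=D_g-\E D_g$ has $\E X^2\ge4^jx^2/16$ and $\E X^4\le3\cdot16^jx^4$. By H\"older's inequality,
\[
\E X_+\ge\frac{(\E X^2)^{3/2}}{2(\E X^4)^{1/2}}\ge\frac{2^jx}{222},\qquad\text{so}\qquad
\E(D_g)_+\ge\frac{2^jx}{222}-\frac{4^jx^2}2\ge\frac{2^jx}{444}.
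\]
Summing over groups gives $\sum_g\E(D_g)_+\ge c_1k$. Consider the vector equal to $\tau$ on $S_0$, to $\tau+1/4$ on $S_1$, and to $\tau+x1_{\{D_g>0\}}$ on each group $g$. It lies in $K$, and its gain is at least $\sum_g(D_g)_+-|S_1|/4$. At all other levels the optimal gain is nonnegative. Hence
\begin{equation}\label{eq:gain}
\E G(\hq)\ge c_1k/8.
\end{equation}

\emph{A large gain forces an error.} The coordinates of a vector in $K$ differ by at most $1/2$. A minimizer cannot have all coordinates below $0$ or all above $1$. So we may replace $K$ by $K\cap[-1,2]^n$ and apply \eqref{eq:offset} with $b=3$, $\gamma=1$ and $l=4k\lambda$.

Write $\theta-\mu=u\one+v$ with $v=0$ on $S_0$. Then $\|\theta-\mu\|^2\ge nu^2/4$, and
\[
\langle\xi,v\rangle\le\lambda(\theta)(k+W),\qquad W=a\sum_g\Big|\sum_{i\in g}\xi_i\Big|.
\]
Here $\E W\le k$ and $\mathrm{Var}\,W\le2$. Setting $\bar\lambda=\lambda(m(\hq))$, we obtain
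\[
\E G(\hq)-4k\,\E\bar\lambda\le\E\sup_u\Big\{2u\langle\xi,\one\rangle-\frac{nu^2}{24}\Big\}+\frac12\E(W-k)_+\le25.
\]
With \eqref{eq:gain}, this gives $\E\bar\lambda\ge c_1/64$ for large $k$. Since $|S_0|\ge|S_1|$, inequality \eqref{eq:sandwich} gives $\cL(\hF,F^*)\ge|S_1|\bar\lambda^2/6$. Therefore $\E\cL(\hF,F^*)\ge ck$, and $k$ has order $\log n$.
\end{proof}

\begin{proof}[Proof of (ii)]
This is a binary version of the phenomenon in \cite{cha}. Split the indices into $S_1$, of size $\lceil\sqrt n\rceil$, and its complement $S_0$. Let $K$ consist of the $\theta\in[0,1]^n$ that take a common value $\lambda$ on $S_1$ and satisfy $|\theta_i-\theta_j|\le\lambda/\sqrt n$ for $i,j\in S_0$. Over $\mathcal D(K)$, pooling the observations within each block has total variance at most $1/2$ and total squared bias at most $1$.

Now let $y_i=1$ on $S_1$, and let $y_i$ be Bernoulli with mean $1/2$ on $S_0$. For $t\in[0,1)$, the error $v=\check F(t)-F^*(t)$ maximizes
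\[
\Psi(v)=\sum_{i\in S_0}\xi_iv_i-\|v\|^2,\qquad\xi_i=1-2y_i,
\]
over $K-F^*(t)$. The choice $\lambda=1/16$, with $v_i=\xi_i/(32\sqrt n)$ on $S_0$, has $\Psi\ge\sqrt n/128-1$ for large $n$. On the other hand, centering $v$ on $S_0$ shows that
\[
\Psi(v)\le\frac{(\sum_{i\in S_0}\xi_i)^2}{4|S_0|}+\lambda\sqrt n.
\]
So the fitted $\lambda$ has mean at least $1/256$ for large $n$. The expected total loss on $S_1$ is then at least $c\sqrt n$.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:lin}]
The set $B=\{v\in K:\varphi_s(v)\le r\}$ is a symmetric convex body in the $d$-dimensional space $K$. By \eqref{eq:phi}, $2B\subset\{v\in K:\varphi_s(v)\le4r\}\subset4B$. Comparing volumes, the largest $M$ in Definition \ref{def:r} lies between $2^d$ and $9^d$. Hence $\sigma d\log2\le r^*\le\sigma d\log9$. Apply Theorems \ref{thm:upper} and \ref{thm:lower}.
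\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iso}]
The risk bound is \eqref{eq:main} with $\alpha=2$. To identify the estimator, note that for $\theta\in K$,
\[
\sum_i\rho_\tau(y_i-\theta_i)=\tau\sum_iy_i+\int_0^1\sum_{i:\,\theta_i>t}\big(1_{\{y_i\le t\}}-\tau\big)\,dt.
\]
Let $\widetilde F(t)$ be the order-reversing least squares fit to the indicators $1_{\{y_i\le t\}}$. By the level set property of isotonic regression \cite{bbbb}, the set $\{i:\widetilde F_i(t)<\tau\}$ minimizes the inner sum among upper sets. Minimizers are closed under unions, and two distinct nested minimizers force $\tau$ to be rational. So for irrational $\tau$ the minimizer is unique, and $\hq(\tau)$ is the quantile vector of $\widetilde F$. Thus $\hF=\widetilde F$.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:tf} and \ref{cor:smooth}]
Constants may now depend on $k,V,\beta,d$.

\emph{Upper bounds.} We apply Theorem \ref{thm:local}. For trend filtering, Lemma B.1 of \cite{glcs} bounds the local Gaussian width by $C\{\eta(\sqrt n/\eta)^{1/(2k)}+\eta\sqrt{\log(en)}\}$. So $\eta^2=Cn^{1/(2k+1)}$ suffices.

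The classes in Corollary \ref{cor:smooth} have supremum-norm entropy at most $C\varepsilon^{-d/\beta}$ \cite[Section 2.7]{vw}. By Dudley's inequality, for any $\delta\in[0,\eta/\sqrt n]$ the local width is at most
\[
C\Big(n\delta+\sqrt n\int_\delta^{\eta/\sqrt n}\varepsilon^{-d/(2\beta)}\,d\varepsilon\Big).
\]
If $\beta>d/2$, take $\delta=0$ and $\eta^2=Cn^{d/(2\beta+d)}$. If $\beta<d/2$, take $\delta=n^{-\beta/d}$ and $\eta^2=Cn^{1-\beta/d}$.

\emph{Lower bounds.} For trend filtering, set $d=1$ and $\beta=k$. Let $w$ be a multiple of the grid spacing with $w\lesssim n^{-1/(2\beta+d)}$. Place $N\asymp w^{-d}$ disjoint smooth nonnegative bumps of width $w$ and height $h=c_0w^\beta$, centered at grid points. Each covers at most $m\asymp nw^d$ grid points and has squared norm of order $mh^2$.

For small $c_0$, the sum of any subset of the bumps lies in $K$. In the convex case, first add the function $\|x\|^2/(4d)$. Apply Lemma \ref{lem:fam} with $s=8h\sqrt m$, which is at most $1$ for small $c_0$. Changing one bump has divergence at most $1/4$. It changes the laws on its support by at least $ch\sqrt m$ in $\cL$. Assouad's lemma \cite{tsy} gives
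\[
\cM(\cQ(K))\gtrsim\frac{Nh\sqrt m}n\asymp n^{-1/2}w^{\beta-d/2}.
\]
The choices $w\asymp n^{-1/(2\beta+d)}$ and $w\asymp n^{-1/d}$ give the two rates.
\end{proof}

\end{document}
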